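\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\alg}{\mathtt{Alg}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\kl}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\class}[2]{\Xi_{#1,#2}}

\title{\huge Bandits with Multiple Optimal Arms:\\ A Short Proof of the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

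\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic $K$-armed bandits in which $A$ of the arms are optimal. \citet{ji2026a} proved that the minimax regret over $T$ rounds is $\frac{K-A}{\sqrt{KA}}\sqrt{T}$ up to logarithmic factors. \citet{ji2026b} then removed the logarithms, using two algorithms and two lower bounds. We give a short, self-contained proof of the sharp result that treats all $1\le A\le K-1$ at once and has explicit constants $1/6$ and $21$. The upper bound uses one index rule and Ville's inequality, and it calls no other bandit algorithm. The lower bound uses one KL computation and the triangle inequality. The same tools give a short proof that a learner cannot adapt to an unknown $A$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), a learner picks one of $K$ arms in each of $T$ rounds and sees only a noisy reward of the arm it picked. Its regret is the expected reward lost relative to a best arm. For $T\ge K$, the smallest regret that can be guaranteed on all instances has order $\sqrt{KT}$ \citep{auer2002nonstochastic,audibert2009minimax}.

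The problem becomes easier when many arms tie for the best mean. With $A$ optimal arms, restricting play to a random sample of arms lowers the regret to $\tilde O(\sqrt{KT/A})$ \citep{zhu2020regret,de2021bandits}. The main theorem of \citet{ji2026a} identifies the rate for every $A$ as $\tilde\Theta\big(\frac{K-A}{\sqrt{KA}}\sqrt T\big)$, and \citet{ji2026b} improve $\tilde\Theta$ to $\Theta$. The answer is a single formula, but its proofs come in several pieces. Both papers prove separate lower bounds for small and large $A$, and both import the regret bound of a minimax algorithm such as MOSS. The sharp upper bound also uses a different algorithm in each regime. We therefore ask:
\begin{center}
\emph{Is there one elementary proof of the minimax rate for all numbers of optimal arms?}
\end{center}
We give such a proof. Let $\class{K}{A}$ be the set of $K$-armed instances with exactly $A$ optimal arms. For all $1\le A\le K-1$ and $T\ge K/A$, and so in particular for $T\ge K$, we show that
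\begin{align}
\frac16\cdot\frac{K-A}{\sqrt{KA}}\sqrt T\;\le\;\inf_{\alg}\sup_{\nu\in\class{K}{A}}\regret_{\alg,\nu}(T)\;\le\;21\cdot\frac{K-A}{\sqrt{KA}}\sqrt T. \label{eq:main}
\end{align}
The rate is due to \citet{ji2026a,ji2026b}. What this paper adds is the following arguments.
\begin{itemize}[leftmargin=*]
\item For the upper bound, we run one index rule on a sequence of randomly drawn arms, with bonuses that decay geometrically along the sequence. The analysis applies Ville's inequality twice and then sums geometric series. It needs no epochs, subroutines or recursions, and it does not assume the classical $O(\sqrt{KT})$ bound.
\item For the lower bound, we compare a random instance with the instance given by its average means. The KL divergence is then a Bernoulli variance, which has the right size for small and large $A$ alike. The proof takes one paragraph.
\item As a by-product, we derive the two non-adaptivity theorems of \citet{ji2026a} from a single trade-off with no logarithmic factor. This part is not needed for \eqref{eq:main}.
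\end{itemize}

\noindent\textbf{Notation.} We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The KL divergence is $\kl{\PP}{\QQ}=\EE_\PP[\log(\mathrm d\PP/\mathrm d\QQ)]$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants, and a tilde also hides logarithms.

\section{Related Work}

\paragraph{Bandits with Multiple Optimal Arms.}
\citet{zhu2020regret} and \citet{de2021bandits} analyze sub-sampling and prove the first obstructions to adapting to $A$. From the latter we take the device of drawing arms with replacement and treating repeated draws as distinct. The works closest to ours are \citet{ji2026a,ji2026b}. We compare proofs with them in Sections~\ref{sec:upper-overview}, \ref{sec:lower-overview} and~\ref{sec:adapt-overview}. \citet{ji2026a} also study regret with high probability, which we do not consider.

\paragraph{Index Policies with Unequal Bonuses.}
Our algorithm is modeled on the unbalanced MOSS of \citet{lattimore2015pareto}, in which each arm has its own bonus and its own negative shift. Tracking the largest shortfall of an optimal arm's index is also taken from that paper and from the analysis of MOSS \citep{audibert2009minimax,lattimore2020bandit}. We replace the MOSS bonus by one of order $1/n$ after $n$ pulls, so that the noise only has to be compared with straight lines. Bonuses of this shape are known from reward-biased estimation \citep{liu2020exploration}, and they are a form of optimistic initialization \citep{sutton2018reinforcement}.

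\paragraph{Change of Measure.}
Averaging over instances against a reference with equal means goes back to \citet{auer2002nonstochastic}, and \citet{ji2026a} use it for the present problem. \citet{garivier2019explore} apply data processing and a local form of Pinsker's inequality to pull fractions. Under mild conditions on the strategy, they show that suboptimal arms receive a share of order $1-A/K$ of the pulls in an initial phase. Our lower bound is in the same spirit. It uses the classical comparison of Hellinger distance with KL divergence \citep{tsybakov2009introduction}. Hellinger distance is used to compare expectations multiplicatively in, for example, \citet{foster2021statistical}.

\section{Problem Setup}

An instance $\nu$ has a set $\cA$ of $K$ arms with unknown means $r:\cA\to[0,1]$. In round $t=1,\dots,T$ the learner plays $a_t\in\cA$ and receives $r_t=r(a_t)+\varepsilon_t$. The noise is $1$-sub-Gaussian: given $a_t$, the past and the learner's internal randomness, $e^{\lambda\varepsilon_t}$ has mean at most $e^{\lambda^2/2}$ for every real $\lambda$. Its law may depend on the arm. We call $\nu$ \emph{Gaussian} if the $\varepsilon_t$ are independent standard normal variables. With $r^*=\max_a r(a)$, the regret of an algorithm $\alg$ is
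\begin{align*}
\regret_{\alg,\nu}(T)=\EE_\nu\bigg[\sum_{t=1}^T\big(r^*-r(a_t)\big)\bigg].
\end{align*}
An arm is optimal if its mean is $r^*$, and suboptimal otherwise. Throughout, $1\le A\le K-1$, and we put
\begin{align*}
p=\frac AK,\qquad q=1-p,\qquad\text{so that}\qquad \frac{K-A}{\sqrt{KA}}\sqrt T=q\sqrt{T/p}.
\end{align*}
For $\cS\subseteq\cA$, we let $N_\cS$ be the number of rounds $t\le T$ with $a_t\in\cS$.

\section{Algorithm and Upper Bound}\label{sec:upper}

Algorithm~\ref{alg:index} fills \emph{slots} $j=0,1,2,\dots$ with independent uniformly random arms $b_j$. Each slot keeps its own statistics, even if another slot holds the same arm. Let $n_j(t)$ be the number of times slot $j$ is chosen in the first $t$ rounds, and let $Y_j(t)$ be the total reward from those rounds. The index of the slot is
\begin{align}
I_j(t)=\frac{Y_j(t)+c_j}{n_j(t)+1}-\frac1{c_j},\qquad\text{where}\quad c_j=\rho^{\,j}\sqrt{pT},\quad \rho=1-\frac p3. \label{eq:index}
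\end{align}
An unused slot has index $c_j-1/c_j$, which decreases with $j$. Hence a largest index always exists, slots come into use in order, and each $b_j$ can be drawn when it is first needed.

\begin{algorithm}[ht]
\caption{Index rule with geometric bonuses}\label{alg:index}
\begin{algorithmic}[1]
\REQUIRE Arms $\cA$, horizon $T$, fraction $p$ of optimal arms.
\STATE Let $\bb=(b_0,b_1,\dots)$ be independent uniform draws from $\cA$.
\STATE In each round $t=1,\dots,T$, choose the first slot $j$ that maximizes $I_j(t-1)$, and play $b_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $T\ge1$ and every $\nu\in\class KA$, the regret of Algorithm~\ref{alg:index} is at most $21\,q\sqrt{T/p}$.
\end{theorem}

\begin{remark}\label{rmk:half}
As in \citet{ji2026a,ji2026b}, the value of $A$ is not needed when $A\ge K/2$. With $1/2$ in place of $p$ in \eqref{eq:index}, the regret is at most $43\,q\sqrt T$ for all such $A$. The constant is checked at the end of Appendix~\ref{app:upper}.
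\end{remark}

\subsection{Proof Overview of Theorem~\ref{thm:upper}}\label{sec:upper-overview}

\paragraph{Previous Analysis.}
\citet{ji2026a} run MOSS on $L\approx p^{-1}\log T$ sampled arms, which gives regret at most $q^LT+O\big((1\wedge Lq)\sqrt{LT}\big)$. This is short once the MOSS theorem is granted, but it loses powers of $\log T$. To avoid the loss, \citet{ji2026b} resample in dyadic epochs, carry one arm between epochs, and solve a recursion for the gap of that arm. For $A\le K/2$ they run MOSS within each epoch. For $A\ge K/2$ they design and analyze a two-arm subroutine, and they solve a second recursion for the probability of holding a suboptimal arm.

\paragraph{Our Approach.}
An infinite sequence of draws cannot miss the optimal arms, so there is no failure event to control. Let $g$ be the first slot that holds an optimal arm, and let $h$ be the first that holds a suboptimal one. We show that, given $\bb$, the regret is at most
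\begin{align}
2\sum_{j:\,r(b_j)<r^*}c_j\;+\;3T\,\frac{c_h}{c_g^2}. \label{eq:conditional}
\end{align}
The first term is the price of the bonuses given to suboptimal slots. The second accounts for the index of slot $g$ dropping below $r^*$, which it does by about $1/c_g$. Both terms have mean $O(q\sqrt{T/p})$. The full proof is in Appendix~\ref{app:upper}.

\section{Lower Bound}\label{sec:lower}

One statement covers every number of optimal arms and every horizon.

\begin{theorem}\label{thm:lower}
For every $T\ge1$ and every algorithm, some Gaussian instance in $\class KA$ has regret at least $\frac q6\min\{T,\sqrt{T/p}\}$.
\end{theorem}

When $T\ge K/A$ the minimum equals $\sqrt{T/p}$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}. Theorem~\ref{thm:lower} is also tight for shorter horizons, because uniformly random play has regret at most $qT$.

\subsection{Proof Overview of Theorem~\ref{thm:lower}}\label{sec:lower-overview}

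\paragraph{Previous Analysis.}
For $A\le K/4$, \citet{ji2026a} test between two instances with disjoint optimal sets. For larger $A$ they average over all optimal sets, truncate the likelihood ratio against an all-equal instance, and control the truncated part by a martingale tail bound. \citet{ji2026b} remove the resulting loss of $\sqrt{\log K}$, again treating two regimes.

\paragraph{Our Approach.}
We keep the averaging: a uniformly random set of $A$ arms has mean $\Delta$, and the other arms have mean $0$. In the reference instance every arm has the average mean $p\Delta$. Under the reference, the learner spends an expected fraction $q$ of its pulls outside the random set. The KL divergence between the two experiments is exactly $T\Delta^2pq/2$. By the following standard inequality, the fraction keeps its order as long as the divergence is at most $q/4$.

\begin{lemma}\label{lem:root}
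If $X$ takes values in $[0,1]$, then $\sqrt{\EE_\QQ[X]}\ge\sqrt{\EE_\PP[X]}-\sqrt{\kl\PP\QQ}$. In particular,
\begin{align*}
\kl\PP\QQ\le\tfrac14\EE_\PP[X]\qquad\text{implies}\qquad\EE_\QQ[X]\ge\tfrac14\EE_\PP[X].
\end{align*}
\end{lemma}

The factor $q$ cancels in the condition $T\Delta^2pq/2\le q/4$. We can therefore take $\Delta$ of order $1/\sqrt{pT}$ for every $A$, and the regret has order $q\Delta T$. Appendix~\ref{app:lower} proves the lemma and the theorem.

\section{Impossibility of Adapting to the Number of Optimal Arms}\label{sec:adapt}

Algorithm~\ref{alg:index} is tuned with $p$. Lemma~\ref{lem:root} also shows that some such knowledge is required.

\begin{theorem}\label{thm:adapt}
Let $T\ge1$, $1\le A\le K-1$ and $1\le B\le K/2$. Let $R_A$ and $R_B$ be the worst-case regrets of one algorithm over $\class KA$ and $\class KB$. Then
\begin{align*}
R_B\ge2^{-12}\min\bigg\{T,\;\frac{(K-A)T}{BR_A}\bigg\}.
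\end{align*}
\end{theorem}

Suppose that $R_A\le\Gamma\frac{K-A}{\sqrt{KA}}\sqrt T$ for some $\Gamma\ge1$. Then $R_B\ge2^{-12}\min\{T,\sqrt{KAT}/(B\Gamma)\}$. For $T\ge KA/(B\Gamma)^2$, this is $\Omega(\sqrt{A/B}/\Gamma)$ times the minimax regret over $\class KB$. Both non-adaptivity theorems of \citet[Section~6]{ji2026a} follow on substituting their conditions on $T$, since their conditions on $B$ imply $B\le K/2$.

\subsection{Proof Overview of Theorem~\ref{thm:adapt}}\label{sec:adapt-overview}

We use the instances, the stopping time and the covering of \citet{ji2026a}, whose construction for $B\le K-A$ follows \citet{de2021bandits}. In the harder case $B>K-A$, they bound the tail of $N_\cS$ at every scale and then merge these bounds by a truncation argument. We instead change measure directly on the truncated count $N_\cS\wedge m$, at a single scale $m$. Its mean changes by at most a factor of $4$ when the means on $\cS$ move by $1/\sqrt{2m}$. It is also subadditive in $\cS$, so bounds for sets of size $K-A$ add up to a bound for a set of size $B$. The full proof is in Appendix~\ref{app:adapt}.

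\section{Conclusion}

We proved that the minimax regret with $A$ optimal arms among $K$ is $\Theta\big(\frac{K-A}{\sqrt{KA}}\sqrt T\big)$, using one algorithm and one family of hard instances for all $A$. We made no attempt to optimize the constants. The bound \eqref{eq:conditional} holds for any decreasing sequence of positive bonuses, so other sequences may be useful for approaching the trade-off in Theorem~\ref{thm:adapt}.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The first optimal slot $g$ and the first suboptimal slot $h$ are almost surely finite. We condition on $\bb$ until Step~3. Let $Z_j(t)=Y_j(t)-r(b_j)n_j(t)$ be the total noise in slot $j$. For $x>0$ and either sign, $\exp\big(\pm2xZ_j(t)-2x^2n_j(t)\big)$ is a supermartingale that starts at $1$, because the noise is sub-Gaussian. Ville's inequality (Lemma~\ref{lem:ville}) gives, for $y>0$,
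\begin{align}
\PP\big[\pm Z_j(t)\ge x\,n_j(t)+y\ \text{ for some }t\le T\big]\le e^{-2xy}. \label{eq:line}
\end{align}

\noindent\textbf{Step 1: the index of slot $g$ stays high.}
Let $D=\max_{0\le t\le T}(r^*-I_g(t))_+$ and $c=c_g$. By \eqref{eq:index},
\begin{align*}
r^*-I_g(t)=\frac{r^*-c-Z_g(t)}{n_g(t)+1}+\frac1c.
\end{align*}
Let $u\ge1/2$, so that $u/c+c/2\ge\sqrt{2u}\ge r^*$. If $cD>1+u$, then for some $t$,
\begin{align*}
-Z_g(t)>\frac uc\,n_g(t)+\frac uc+c-r^*\ge\frac uc\,n_g(t)+\frac c2.
\end{align*}
By \eqref{eq:line}, this has probability at most $e^{-u}$. Therefore
\begin{align}
\EE\big[(c_gD)^2\big]\le\frac94+\int_{1/2}^\infty2(1+u)e^{-u}\,\mathrm du=\frac94+\frac5{\sqrt e}\le6. \label{eq:D}
\end{align}

\noindent\textbf{Step 2: the cost of a suboptimal slot.}
Let $W_j=\max_{0\le t\le T}\big(Z_j(t)-n_j(t)/(2c_j)\big)$, which is nonnegative. By \eqref{eq:line} we have $\PP[W_j\ge y]\le e^{-y/c_j}$, so $\EE[W_j]\le c_j$. Suppose that slot $j$ is chosen for the last time in round $t+1$. Then $n_j(t)+1=n_j(T)$, and since $r(b_j)\ge0$,
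\begin{align*}
r^*-D\le I_g(t)\le I_j(t)\le r(b_j)+\frac{c_j+W_j}{n_j(T)}-\frac1{2c_j}.
\end{align*}
Also $D-1/(2c_j)\le c_jD^2/2$, because $(c_jD-1)^2\ge0$. Hence
\begin{align*}
\big(r^*-r(b_j)\big)\,n_j(T)\le c_j+W_j+\tfrac12c_jD^2\,n_j(T).
\end{align*}
This holds trivially for slots that are never chosen. We sum it over the suboptimal slots, for which $c_j\le c_h$ and $\sum_jn_j(T)\le T$. Taking expectations and using \eqref{eq:D} shows that the regret given $\bb$ is at most
\begin{align*}
2\sum_{j:\,r(b_j)<r^*}c_j+3T\,\frac{c_h}{c_g^2}.
\end{align*}

\noindent\textbf{Step 3: averaging over $\bb$.}
Each slot is suboptimal with probability $q$, so the sum above has mean $qc_0/(1-\rho)=3qc_0/p$. Exactly one of $g$ and $h$ is zero. For $k\ge1$, the pair $(g,h)$ equals $(k,0)$ with probability $q^kp$ and $(0,k)$ with probability $p^kq$. Since $\rho=1-p/3$ satisfies $\rho^2-q\ge p/3$ and $p\rho\le2/3$,
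\begin{align}
c_0\,\EE\bigg[\frac{c_h}{c_g^2}\bigg]=\sum_{k\ge1}\big(q^kp\,\rho^{-2k}+p^kq\,\rho^k\big)=\frac{pq}{\rho^2-q}+\frac{qp\rho}{1-p\rho}\le3q+2q. \label{eq:series}
\end{align}
As $c_0=\sqrt{pT}$, the regret is at most $6qc_0/p+15qT/c_0=21\,q\sqrt{T/p}$.
\end{proof}

In the setting of Remark~\ref{rmk:half} we have $\rho=5/6$, $c_0=\sqrt{T/2}$ and $p\ge1/2$, and only Step~3 changes. The inequality $\rho^2-q\ge p/3$ still holds and $p\rho\le5/6$, so the series in \eqref{eq:series} is at most $3q+5q$. The regret is then at most $12qc_0+24qT/c_0\le43\,q\sqrt T$.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
Let $f$ and $\tilde f$ be densities of $\PP$ and $\QQ$ with respect to a common measure. Apply the triangle inequality in $L^2$ to $(Xf)^{1/2}$ and $(X\tilde f)^{1/2}$, and then use $X\le1$ and $1-z\le-\log z$:
\begin{align*}
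\Big(\sqrt{\EE_\PP[X]}-\sqrt{\EE_\QQ[X]}\Big)^2\le\int\big(f^{1/2}-\tilde f^{1/2}\big)^2=2\,\EE_\PP\big[1-(\tilde f/f)^{1/2}\big]\le\kl\PP\QQ.
\end{align*}
Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Delta=\min\{1,1/\sqrt{2pT}\}$, and let $\cU$ be a uniformly random set of $A$ arms. Let $\nu_\cU\in\class KA$ be the Gaussian instance with means $\Delta\ind\{a\in\cU\}$, and let $\theta$ be the Gaussian instance with all means equal to $p\Delta$. Write $\QQ$ for the joint law of $\cU$ and the trajectory when the algorithm runs on $\nu_\cU$, and $\PP$ for their joint law when it runs on $\theta$. Under $\PP$ the trajectory is independent of $\cU$, so each $\ind\{a_t\in\cU\}$ is a Bernoulli variable with mean $p$. Thus $X=1-N_\cU/T$ has $\EE_\PP[X]=q$. The chain rule (Lemma~\ref{lem:chain}), averaged over $\cU$, gives
\begin{align*}
\kl\PP\QQ=\frac{\Delta^2}2\sum_{t=1}^T\EE_\PP\big[(p-\ind\{a_t\in\cU\})^2\big]=\frac{T\Delta^2pq}2\le\frac q4.
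\end{align*}
So $\EE_\QQ[X]\ge q/4$ by Lemma~\ref{lem:root}. The regret on $\nu_\cU$, averaged over $\cU$, is therefore
\begin{align*}
\Delta T\,\EE_\QQ[X]\ge\frac{q\Delta T}4\ge\frac q6\min\big\{T,\sqrt{T/p}\big\},
\end{align*}
and some $\nu_\cU$ has at least the average regret.
\end{proof}

\section{Proofs for Section~\ref{sec:adapt}}\label{app:adapt}

\begin{lemma}\label{lem:truncated}
Let $m\ge1$ be an integer. Let $\nu$ and $\nu'$ be Gaussian instances whose means agree outside $\cS$ and differ by at most $1/\sqrt{2m}$ on $\cS$. Then every algorithm satisfies $\EE_\nu[N_\cS\wedge m]\le4\,\EE_{\nu'}[N_\cS\wedge m]$.
\end{lemma}

\begin{proof}
Let $\tau$ be the round of the $m$-th pull in $\cS$, or $T$ if there is no such round. Then $X=(N_\cS\wedge m)/m$ is a function of the trajectory up to $\tau$, and that trajectory contains $mX$ pulls in $\cS$. By Lemma~\ref{lem:chain}, $\kl{\PP_\nu^\tau}{\PP_{\nu'}^\tau}\le\EE_\nu[X]/4$. Lemma~\ref{lem:root} gives the claim.
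\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $x=BR_A/(K-A)$, which is positive by Theorem~\ref{thm:lower}. We must show that $R_B\ge2^{-12}T/\max\{1,x\}$. Put
\begin{align*}
m=\lceil2^{15}x^2\rceil,\qquad\Delta=1/\sqrt{8m},\qquad\text{so that}\qquad x\Delta\le2^{-9},\qquad 2\Delta=1/\sqrt{2m}<1.
\end{align*}
If $m>T$, then $2^{15}x^2>T$. Theorem~\ref{thm:lower} and $B\le K/2$ then give $R_B\ge\sqrt T/12\ge2^{-12}T/x$. So assume that $m\le T$.

For a set $\cS$ of $K-A$ arms, let $\mu_\cS\in\class KA$ be the Gaussian instance with means $\frac12-\Delta\ind\{a\in\cS\}$. Then $\EE_{\mu_\cS}[N_\cS]\le R_A/\Delta$. We construct an instance $\nu\in\class KB$, with optimal set $\cU$ and all gaps at least $\Delta$, such that
\begin{align}
\EE_\nu[N_\cU\wedge m]\le32x/\Delta. \label{eq:neglected}
\end{align}

If $B\le K-A$, fix any $\cS$, and let $\cU$ consist of the $B$ arms of $\cS$ with the fewest expected pulls under $\mu_\cS$. Then $\EE_{\mu_\cS}[N_\cU]\le x/\Delta$. Obtain $\nu$ from $\mu_\cS$ by raising the means on $\cU$ to $\frac12+\Delta$. Lemma~\ref{lem:truncated} gives \eqref{eq:neglected}.

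If $B>K-A$, fix any set $\cU$ of $B$ arms, and cover it by at most $2B/(K-A)$ sets $\cS_i$ of size $K-A$. Let $\theta$ be the Gaussian instance with all means $\frac12$, and obtain $\nu$ from $\theta$ by raising the means on $\cU$ to $\frac12+\Delta$. Using Lemma~\ref{lem:truncated}, subadditivity, and Lemma~\ref{lem:truncated} again, we get
\begin{align*}
\EE_\nu[N_\cU\wedge m]\le4\,\EE_\theta[N_\cU\wedge m]\le4\sum_i\EE_\theta[N_{\cS_i}\wedge m]\le16\sum_i\EE_{\mu_{\cS_i}}[N_{\cS_i}]\le\frac{32x}\Delta.
\end{align*}

So \eqref{eq:neglected} holds in both cases. Since $m\le T$ and $N_\cU\le T$,
\begin{align*}
\frac{\EE_\nu[N_\cU]}T\le\frac{\EE_\nu[N_\cU\wedge m]}m\le\frac{32x}{m\Delta}=256\,x\Delta\le\frac12.
\end{align*}
Hence $R_B\ge\Delta T/2=T/\sqrt{32m}$. The theorem follows because $m\le2^{16}\max\{1,x^2\}$.
\end{proof}

\section{Auxiliary Lemmas}

The following two textbook facts are the only results we use without proof.

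\begin{lemma}[Ville's inequality; \citealp{ville1939}, see also \citealp{howard2020time}]\label{lem:ville}
If $(M_t)_{t=0}^T$ is a nonnegative supermartingale with $M_0=1$, then $\PP[\max_tM_t\ge z]\le1/z$ for every $z>0$.
\end{lemma}

\begin{lemma}[Chain rule]\label{lem:chain}
Fix an algorithm, Gaussian instances $\nu$ and $\nu'$ with means $r$ and $r'$, and a stopping time $\tau\le T$. Let $\PP_\nu^\tau$ and $\PP_{\nu'}^\tau$ be the two laws of $(a_1,r_1,\dots,a_\tau,r_\tau)$. Then
\begin{align*}
\kl{\PP_\nu^\tau}{\PP_{\nu'}^\tau}=\frac12\,\EE_\nu\bigg[\sum_{t=1}^\tau\big(r(a_t)-r'(a_t)\big)^2\bigg].
\end{align*}
\end{lemma}

The proof of \eqref{eq:main} uses only the case $\tau=T$, which is Lemma~15.1 of \citet{lattimore2020bandit}. For stopping times, see equation~(8) and Remark~2 of \citet{garivier2019explore}.

\end{document}
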